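# A Chaining Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg proved that Scale-Invariance, Richness and Consistency are incompatible. He also observed that single-linkage satisfies the last two together with a weaker form of the first: enlarging all distances by a common factor can only refine the output. We show that every function taking this way out inherits the chaining effect of single-linkage.

If such a function is defined on all distance functions on $n\ge 3$ points, then the points have a hidden ordering along which short edges always propagate into one cluster. Chains of $n-2$ steps are therefore unavoidable, and this number is exact. For functions defined only on metrics, we assume that perfectly separated partitions are recovered at threshold 1. The best possible bound on cluster diameter is then $\Theta(n)$ for deterministic functions and $\Theta(\log n)$, with high probability, for randomized ones.

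## 1 Introduction

An impossibility theorem invites us to weaken one of its hypotheses and see what becomes available. In Kleinberg's theorem on clustering [5], an appealing candidate is Scale-Invariance. Many procedures have a resolution parameter, and one asks of them only that the partitions at different resolutions fit together into a hierarchy. Section 5 of [5] records this relaxation, which we call *Scale-Refinement*, and notes that single-linkage with a distance threshold satisfies it. That function is also rich and consistent.

Single-linkage, however, has a familiar defect: a long chain of short edges becomes one cluster, however far apart its ends are. Can the example be improved? Complete-linkage keeps clusters small but is not consistent, and one might hope for something between the two.

We show that the example can be improved by exactly one edge. Single-linkage forms chains of $n-1$ edges. In the setting of [5], every rich, consistent function satisfying Scale-Refinement forms chains of $n-2$ edges, and one such function forms none longer. Behind this is a structural statement. Every such function has an ordering of the points with the following property: if the first three points are close together, and each later point is close to some earlier one, then the output is a single cluster. We assume no symmetry among the points, no continuity, and no particular form of algorithm.

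One may suspect that this depends on inputs violating the triangle inequality. We therefore give a second argument, for functions defined only on metrics. Here we strengthen Richness to a *Calibration* property, shared by single-, average- and complete-linkage, which fixes the resolution at 1. We show that clusters of diameter essentially $(n-1)/3$ are then forced, even for points on a line. Finally, we show that choosing the function at random lowers the worst-case diameter to $O(\log n)$, and that this order is optimal.

**Related Axiomatic Results.** Jardine and Sibson [3] and Carlsson and Mémoli [2] characterize hierarchical single-linkage. The main axiom of [2] implies that shrinking *any* distance never splits a cluster. Consistency makes no demand when a distance between clusters shrinks, and both examples in Section 2 violate that axiom. Bosagh Zadeh and Ben-David [1] characterize single-linkage using an axiom that makes the output depend only on a minimum spanning tree. Martínez-Pérez [7] studies methods that reduce chaining by giving up a monotonicity axiom. Our results show that giving up these stronger axioms does not remove chaining while Consistency is kept at each resolution.

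The closest recent work is by Kuroda, Dreveton, Grossglauser and Thiran [6]. They show that uncountably many methods satisfy analogues of Kleinberg's axioms when the output is a hierarchy without heights, and that all these methods contain the sufficiently well-separated clusters. Our hierarchies have heights, and we show that all of them must form highly elongated clusters.

We borrow three ideas. The forcing argument in Lemma 3.1 is from [5]. Using Ramsey's theorem to make a procedure depend only on order is a technique familiar from Yao [9]. Linking each point to its nearest predecessor is a known construction, used with random ranks in [4] and with density ranks in [8].

## 2 The Chaining Theorem

Let $S$ be a set of $n$ points. An *edge* is a pair of distinct points, and $K_C$ denotes the set of edges inside $C\subseteq S$. A *distance function* $d$ gives each edge a positive length. Until Section 4 we do not impose the triangle inequality. A *clustering function* $f$ maps each distance function to a partition of $S$.

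We identify a partition with the set of edges inside its clusters, so that $\Gamma\subseteq\Delta$ means that $\Gamma$ refines $\Delta$. We sometimes list clusters separated by bars, as in $uv\,|\,w$. A *$\Gamma$-transformation* of $d$ weakly shortens the edges in $\Gamma$ and weakly lengthens the others. The three properties from [5] that concern us are these.

> RICHNESS. *Every partition of $S$ equals $f(d)$ for some $d$.*

> CONSISTENCY. *Every $f(d)$-transformation $d'$ of $d$ has $f(d')=f(d)$.*

> SCALE-REFINEMENT. *For all $d$ and all $\alpha>1$, we have $f(\alpha d)\subseteq f(d)$.*

**Theorem 2.1** *Let $n\ge3$, and let $f$ satisfy Richness, Consistency and Scale-Refinement on all distance functions. There are a number $a>0$ and an ordering $v_1,\dots,v_n$ of $S$ such that $f(d)=\{S\}$ whenever*

*(i) $v_1,v_2,v_3$ are pairwise within distance $a$, and*

*(ii) each $v_j$ with $j\ge4$ is within distance $a$ of some earlier point.*

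Define the *chain length* of $f$ as the least $L$ for which some $b$ has this property: on every input, any two points in a common cluster are joined by a path of at most $L$ edges, each of length at most $b$.

Theorem 2.1 gives $L\ge n-2$. Indeed, give length $a$ to the triangle $v_1v_2v_3$ and the path $v_3v_4\cdots v_n$, and make all other edges longer than $b$. Then $v_1$ and $v_n$ share a cluster but have no suitable path of fewer than $n-2$ edges.

In particular, for $n\ge4$ the three properties are incompatible with any bound on the diameter of clusters. Any two of them are compatible with diameter at most 1:

- Without Richness, always output singletons.
- Without Consistency, cut the complete-linkage hierarchy at height 1.
- Without Scale-Refinement, choose a partition with the most edges among those whose edges all have length at most 1, breaking ties in a fixed order. A transformation keeps the winner eligible and creates no new candidates.

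We prove Theorem 2.1 in the next section. First we give two examples showing that it is sharp. Both satisfy the following strengthening of Richness.

> CALIBRATION. *If the edges of length at most 1 are exactly the edges of a partition $\Gamma$, then $f(d)=\Gamma$.*

Let $G$ be the graph of edges of length at most 1. Ties between lengths are broken by a fixed ordering of the edges.

- *Matching-linkage.* Each component of $G$ containing a triangle is a cluster. In the other components, scan the edges by increasing length, and pair the endpoints of an edge if both are still unpaired. The pairs and the leftover singletons are clusters.
- *Ordered-linkage.* Fix an ordering of $S$. Link each point to its nearest earlier point, if that edge is in $G$. The resulting trees are the clusters.

**Theorem 2.2** *Both functions satisfy Calibration, Consistency and Scale-Refinement. For $n\ge3$, matching-linkage has chain length $n-2$, and outputs $\{S\}$ only if $G$ contains a triangle. Ordered-linkage outputs $\{S\}$ only if every point but the first has an earlier neighbor in $G$.*

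*Proof.* Calibration and the two "only if" statements are immediate. Scaling up deletes the longest edges of $G$ and preserves the order of the rest. This can only delete links, greedy pairs and triangles, and split components, which gives Scale-Refinement.

Consider a transformation of the output of matching-linkage. Components with a triangle remain components with a triangle, and the other components can only lose unmatched edges. The greedy matching is the unique matching such that every other edge meets a matching edge scanned before it. This property survives the transformation, which proves Consistency. A shortest path omits a vertex of any triangle, so the chain length is at most $n-2$. Theorem 2.1 gives equality.

In ordered-linkage, the only unlinked point of a cluster is its earliest point. After a transformation that point is still unlinked. Every other point still prefers its old target to all points outside the cluster, so it links inside the cluster. Hence the clusters are unchanged. ∎

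## 3 Schedules of Edges

As the resolution coarsens, edges become short one after another. We first reduce to a setting in which only the order of these events matters.

A *schedule* is a linear ordering of $K_S\cup\{*\}$, where $*$ marks the present moment. The edges before $*$ have *arrived*.

**Lemma 3.1** *For $f$ as in Theorem 2.1, one can assign to each schedule a partition, its* state, *so that the following hold.*

*(S1) If the arrived edges form a partition, it is the state.*

*(S2) Moving $*$ later can only coarsen the state.*

*(S3) The state is unchanged if one of its edges is moved earlier, or any other edge is moved later.*

*(S4) If the state is $\{S\}$ and the arrived graph is $G$, there is $a_G>0$ such that $f(d)=\{S\}$ whenever $d\le a_G$ on $G$.*

*Proof.* For each partition choose an input producing it, and choose $\lambda>1$ so that all lengths in these inputs lie in $[1/\lambda,\lambda]$. By Consistency, $f(d)=\Gamma$ whenever $d\le1/\lambda$ on $\Gamma$ and $d\ge\lambda$ elsewhere.

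An injection $p:K_S\cup\{*\}\to\mathbf N$ determines a schedule and a distance function $d_p(e)=\lambda^{p(e)-p(*)}$. Given a set of $\binom n2+1$ natural numbers, each schedule is realized by exactly one $p$ with that image. Color the set by the resulting map from schedules to partitions $f(d_p)$.

There are finitely many colors, so by Ramsey's theorem some infinite $I\subseteq\mathbf N$ has all its subsets of this size colored alike. Define the state of a schedule as $f(d_p)$, for any $p$ realizing it with values in $I$.

The choice of $\lambda$ gives (S1). We can realize a schedule with unused elements of $I$ before, between and after its values, so that any one symbol can be moved while the other values stay fixed. Then Scale-Refinement gives (S2), and Consistency gives (S3).

For (S4), fix $p$ on $G\cup\{*\}$, and let $a_G$ be the least resulting length on $G$. Given $d$, choose the remaining values of $p$ so large that $d\le d_p$ everywhere, and apply Consistency. ∎

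Call the moves in (S3) *harmless*. A graph $G$ *collapses* if some schedule with arrived graph $G$ has state $\{S\}$. In that case every schedule whose arrived graph contains $G$ has state $\{S\}$, since it can be reached by moving edges earlier. The next two lemmas use only (S1)–(S3).

**Lemma 3.2** *Let a schedule have arrived graph $G$ and state $\Gamma$.*

*(a) Each cluster of $\Gamma$ induces a connected subgraph of $G$.*

*(b) No two clusters of $\Gamma$ have all the edges between them in $G$.*

*(c) If $F\supseteq G$ is a maximal non-collapsing graph, then $\Gamma\subseteq F$.*

*Proof.* (a) Let $\Delta$ be the partition into components of $G\cap\Gamma$. Move the edges of $\Delta$ to the front and those of $G\setminus\Gamma$ to the end. These moves are harmless, so (S1) gives $\Gamma=\Delta$.

(b) Otherwise, let $\Delta$ result from merging the two clusters. Move $\Gamma$ to the front and $G\setminus\Delta$ to the end. Then (S1) gives $\Gamma=\Delta$, a contradiction.

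(c) Let $R$ consist of the edges in neither $F$ nor $\Gamma$. Harmless moves lead to the first of the two schedules
$$\sigma_1=(F\cap\Gamma,\ *,\ \Gamma\setminus F,\ F\setminus\Gamma,\ R),\qquad \sigma_2=(F\cap\Gamma,\ *,\ F\setminus\Gamma,\ \Gamma\setminus F,\ R),$$
where each group has the same internal order in both. By (a), the state of $\sigma_2$ refines $\Gamma$. Hence harmless moves turn $\sigma_2$ into $\sigma_1$, and its state is also $\Gamma$.

In $\sigma_2$, move $*$ past $F\setminus\Gamma$. The arrived graph is now $F$, so the state is some $\Delta\supseteq\Gamma$ other than $\{S\}$. Moving $\Delta$ to the front shows that $F\cup\Delta$ does not collapse. By maximality, $\Delta\subseteq F$. ∎

The heart of the proof is that some point can be attached to all the others by any single edge.

**Lemma 3.3** *If $n\ge4$, there is a point $z$ such that $K_{S-z}+zu$ collapses for every $u\ne z$.*

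*Proof.* Suppose not. For each $z$, choose a non-collapsing graph $F_z\supseteq K_{S-z}$ with as many edges as possible. Divide $S-z$ into the neighbors $B(z)$ and the non-neighbors $M(z)$ of $z$ in $F_z$. The first set is nonempty by assumption, and the second by (S1). Lemma 3.2(c) gives:

> (†) While the arrived graph lies in $F_z$, the point $z$ shares no cluster with a point of $M(z)$.

For $y\in B(z)$, a *$(z,y)$-list* orders all edges in four groups: a *head* $H\subseteq K_{S-z}$, the edge $zy$, the rest of $K_{S-z}$, and the remaining edges at $z$. The state *after* an initial segment is obtained by inserting $*$ there. The list *rejects* if $z$ is a singleton after the third group.

*Step 1. If a $(z,y)$-list with head $H$ rejects, so does every $(z,y)$-list whose head contains $H$, in any order. In a rejecting list, the arrival of $zy$ does not change the state, and $y$ is not a singleton after the head.*

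By Lemma 3.2(b), the state after the third group is $(S-z)\,|\,z$. Harmless moves then produce each of the other lists. In a rejecting list, $z$ is a singleton after $zy$ by (S2), so moving $zy$ behind $*$ at that moment is harmless. Since $zy$ had arrived, $y$ is not also a singleton in this state, by Lemma 3.2(b).

*Step 2. A $(z,y)$-list rejects if its head contains an edge $yw$ with $w\in M(z)$.*

By Step 1 we may take the head to be $yw$ alone. Then $y$ and $w$ are together from the first arrival on. Until the fourth group, $z$ can be a non-singleton only by sharing a cluster with $y$, by Lemma 3.2(a). This is forbidden by (†).

*Step 3. If $y\in B(z)$, then $M(z)\subseteq M(y)$ or $M(y)=\{z\}$.*

Otherwise there is $w\in M(z)\cap B(y)$, and $M(y)$ meets $S-y-z$. Take the $(z,y)$-list with head $(K_{S-y-z},\,yw)$. This head lies in $F_y$. After it, the points of $S-y-z$ are together and $z$ is a singleton, so $y$ is a singleton by (†). This contradicts Steps 1 and 2.

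*Step 4. There are no distinct $u,y,z$ with $u\in B(y)$, $y\in B(u)$ and $u\in B(z)$ such that $M(u)$, $M(y)$ and $M(z)$ all meet $R=S\setminus\{u,y,z\}$.*

Suppose there are. Take $w\in M(z)\cap R$, and write $yR$ for the edges from $y$ to $R$. Consider $(z,u)$-lists with the three heads
$$H_1=(K_R,\ uy,\ uw),\qquad H_2=(K_R,\ uy,\ yR),\qquad H_3=(K_R,\ yR,\ uy).$$

After $H_1$ the state is $R\,|\,uy\,|\,z$, by (†) for $y$. By Steps 1 and 2 it is the same after $zu$. Harmless moves now show that every schedule beginning $(K_R,uy,zu,*)$ has this state.

If the second list did not reject, its state after the third group would be $R\,|\,uyz$, by (†) for $z$. Moving the edges between $R$ and $\{u,y\}$ to the end would then contradict the previous paragraph. So the second list rejects, and by Step 1 so does the third.

But after $H_3$ the points of $R+y$ are together, and $u$ is a singleton by (†) for $u$. This contradicts Step 1.

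*Step 5. Every $M(z)$ has exactly one element.*

If $M(y)=\{z\}$, then $K_S-yz$ does not collapse, so $|M(z)|=1$ by the choice of $F_z$. Thus the inclusion in Step 3 holds whenever either set has at least two elements.

Choose $u$ with $M=M(u)$ largest, and suppose $|M|\ge2$. Every $y\in B(u)$ has $M(y)=M$, and hence $u\in B(y)$. Fix such a $y$. If a third point $z$ had $u$ or $y$ in $B(z)$, then $M(z)\subseteq M$. As $M(z)$ would avoid $u,y,z$, this would contradict Step 4. So $u,y\in M(z)$ for every third point $z$, and in particular $B(u)=\{y\}$.

Take a third point $r$ and a point $r'\in B(r)$. Then $r'\notin\{u,y\}$, so $r'\in M(u)$. The $(u,y)$-list with head $(rr',\,r'y)$ rejects by Step 2. This head lies in $F_r$, and $y\in M(r)$, so $y$ is a singleton after it. This contradicts Step 1.

*Conclusion.* Write $M(z)=\{m(z)\}$. By Step 3, no two of the edges $z\,m(z)$ are disjoint. They cover at least four points, so they form a star with some center $w$. Then $M(z)=\{w\}$ for all $z\ne w$, and any three such points contradict Step 4. ∎

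*Proof of Theorem 2.1.* We show by induction, from (S1)–(S3), that there is an ordering such that a graph collapses whenever it contains the triangle $v_1v_2v_3$ and an edge from each later point to an earlier one. The theorem then follows from (S4), with $a$ the least of the finitely many $a_G$. For $n=3$ the claim is (S1).

For $n\ge4$, take $z$ from Lemma 3.3 and put $v_n=z$. Extend each schedule on $S-z$ by appending the edges at $z$ in a fixed order. Then $z$ is a singleton, and deleting it gives states on $S-z$ satisfying (S1)–(S3). Induction supplies $v_1,\dots,v_{n-1}$.

Let $G$ be a graph of the required kind on $S-z$, let $u\ne z$, and consider a schedule beginning $(G,*,zu)$. Here $z$ is a singleton, so moving its edges to the end is harmless. Hence the state is $(S-z)\,|\,z$.

Now move $*$ past $zu$. If the state stayed the same, moving $K_{S-z}$ to the front would contradict the choice of $z$. So the state becomes $\{S\}$, and $G+zu$ collapses. ∎

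## 4 Metrics and the Diameter of Clusters

The proof above uses inputs that are not metrics, and its threshold $a$ may be very small. We now let $f$ be defined only on metrics, and require Consistency only when both $d$ and $d'$ are metrics. Calibration fixes the unit of length.

**Theorem 4.1** *Let $n\ge2$, and let $f$ satisfy Calibration, Consistency and Scale-Refinement on metrics. For every $\beta<(n-1)/3$, there is a placement of $S$ on the real line, of diameter greater than $\beta$, on which $f$ outputs a single cluster.*

Matching-linkage never exceeds diameter $n-2$ for $n\ge3$, so the order of this bound is optimal.

**States and heights.** Call $f(d/t)$ the *state of $d$ at time $t$*. It coarsens as $t$ grows. Below, $\varepsilon$ is sufficiently small and $D$ sufficiently large.

*(M1) Each cluster at time $t$ is connected by its own edges of length at most $t$.*

Let $\Gamma$ be the state, and let $\Delta\subseteq\Gamma$ be the partition into components of these edges. The ultrametric equal to $\varepsilon$ on $\Delta$, $t+\varepsilon$ on $\Gamma\setminus\Delta$, and $D$ elsewhere is a $\Gamma$-transformation. Calibration gives $\Gamma=\Delta$.

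*(M2) No two clusters at time $t$ have all the edges between them of length at most $t$.*

Otherwise use the ultrametric equal to $\varepsilon$ inside clusters, $t$ between these two clusters, and $D$ elsewhere. Calibration and Consistency then disagree.

A metric on $C\subseteq S$ extends to $S$ by giving all other edges length $D$. The added points are singletons by (M1), and by Consistency the state at a given time does not depend on the choice of large $D$. Thus $f$ induces a function on $C$ with the same three properties. Consistency also gives:

*(M3) Deleting a point that is a singleton at time $t$ leaves the other clusters at time $t$ unchanged.*

The *height* $h(d)$ of a metric on $C$ is the infimum of the times at which its state is $\{C\}$. It is at most the diameter. We have $h(\alpha d)=\alpha h(d)$, and Consistency gives $h(d')\le h(d)$ whenever $d'\le d$. These two facts make $h$ continuous.

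*(M4) If $h(d|_C)<t$ and all edges leaving $C$ are longer than $t$, then $C$ is a cluster at time $t$.*

By (M1), the state $\Gamma$ separates $C$ from the other points. Let $\Delta$ be its part outside $C$. Let $d_s$ agree with $d$ on $C$, and equal $s$ on $\Delta$ and $D$ elsewhere.

For $d_t$, the set $C$ is a cluster just before time $t$, by (M1) and (M3). At time $t$ the state of $d_t$ therefore consists of $C$ and the clusters of $\Delta$, by (M1) and (M2). Now $d_\varepsilon$ is a transformation of both $d$ and $d_t$, for their respective states. So these states are equal.

**Growing a chain.** A *layering* is a sequence $L_0,\dots,L_k$ of disjoint sets. Its metric puts distinct points of $L_i$ and $L_j$ at distance $\max(1,|i-j|)$. Let $W$ be the set of unused points. A layering with nonempty layers is *open* if $(L_0,\dots,L_k,X)$ has height at most 1 for every $X\subseteq W$, including $X=\emptyset$. A layering with one nonempty layer is open, by Calibration.

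**Lemma 4.2** *If $(L_0,\dots,L_k)$ is open and $W\neq\emptyset$, there is $A\subseteq W$ with $1\le|A|\le3$ such that $(L_0,\dots,L_k,A')$ is open whenever $A\subseteq A'\subseteq W$.*

*Proof.* We treat the union $T$ of the layers as one vertex. For $X\subseteq W$, an *assignment* $x$ gives each edge on the vertex set $\{T\}\cup X$ a value in $[1,2]$. It defines distances as follows: keep the layered metric on $T$, use $x$ on $X$, and put $u\in X$ at distance $x(Tu)+k-i$ from each point of $L_i$.

This is a metric, because the values lie in $[1,2]$ and distances from $u$ change by 1 between adjacent layers. If $x\le sx'$ with $s\ge1$, the metrics satisfy the same inequality, so $h(x)\le s\,h(x')$. By openness, $h(x)$ is at most the largest value of $x$.

We examine states only at times in $(1,2)$, and only for assignments with all values above 1. Then (M4) makes $T$ a cluster just after time 1, so states are partitions of $\{T\}\cup X$. Facts (M1), (M3) and (M4) carry over, and (M2) takes this form:

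*(M2′) No two clusters at time $t$ have all the values between them below $t$.*

Otherwise, lower the values inside clusters to the least value of $x$. Raise to 2 the values between clusters, except those between the two in question. Their union now has height below $t$, contradicting (M4).

Call a graph on $\{T\}\cup X$ *slow* if the assignment equal to 1 on its edges and 2 elsewhere has height greater than 1. Fix $\tau\in(1,2)$ below the heights of all slow graphs. An assignment equal to 2 outside a slow graph then has more than one cluster at time $\tau$.

For nonempty $A\subseteq W$ and $w\in W\setminus A$, write $A\to w$ if the complete graph on $\{T\}\cup A\cup\{w\}$ minus the edge $Tw$ is slow. We write $u\to w$ for $\{u\}\to w$.

*Step 1. Suppose $A\to w$ and $w\in X\subseteq A+w$. In an assignment on $\{T\}\cup X$ with $x(Tw)=2$, the vertices $T$ and $w$ are apart at all times $t<\tau$.*

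By (M3) we may assume $X=A+w$, adding the missing points with values 2. Suppose the state $\Gamma$ at time $t$ contains $Tw$. Choose $s\in(t,\tau)$, and reset all values outside $\Gamma$ to $s$.

By (M1), the new state at time $t$ refines $\Gamma$. Raising all values outside $\Gamma$ to 2 is thus a transformation of both assignments, so the new state equals $\Gamma$. By (M2′), there is a single cluster at time $\tau$. But $Tw$ still has value 2, contradicting $A\to w$.

It follows that $A\to w$ implies $A_0\to w$ for every nonempty $A_0\subseteq A$. If not, an assignment on $\{T\}\cup A_0\cup\{w\}$ with value 2 on $Tw$ and values close to 1 elsewhere would have height below $\tau$.

*Step 2. If $A$ has no outgoing arrow, it satisfies the openness conclusion of the lemma.*

By Step 1, no superset of $A$ has an outgoing arrow. Fix $A'\supseteq A$. For $X\subseteq W\setminus A'$, let $G_X$ be the complete graph on $\{T\}\cup A'\cup X$ minus the edges from $T$ to $X$. Its assignment gives the metric of $(L_0,\dots,L_k,A',X)$, so we must show that $G_X$ is not slow. For $X=\emptyset$ this is the hypothesis, and we proceed by induction.

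Take $w\in X$ and a small $\delta>0$. Assign $1+\delta$ to $G_{X-w}$, assign $1+2\delta$ to the edges of $G_X$ at $w$, and assign 2 elsewhere. By induction and (M4), all vertices but $w$ are together before time $1+2\delta$.

Suppose $w$ is still apart at time $1+3\delta$. It remains so after all values not involving $w$ are lowered to $1+\delta$. But the height is then at most $1+2\delta$, since $A'\cup(X-w)$ has no arrow to $w$. This contradiction shows that $G_X$ has height at most $1+3\delta$ for every small $\delta$.

We may now assume, for a contradiction, that every nonempty set of at most three points of $W$ has an outgoing arrow. Fix $1<\theta_1<\theta_2<\theta_3<\theta_4<\tau$. Put $t_i=1+i\delta$, with $\delta>0$ so small that $t_5<\theta_1$ and $t_3\theta_j<\theta_{j+1}$ for $j\le3$. In the assignments below, unlisted edges have value 2.

Suppose $u\to w$. The assignment $Tu=uw=1$, $Tw=\mu$ has height at most 1 when $\mu=1$, and greater than $\tau$ when $\mu=2$. For $j\le3$, continuity lets us choose $\mu$ to make the height exactly $\theta_j$, and then $\mu\ge\theta_j$. We say that $Tw$ is *tuned to $\theta_j$*. If $Tu$ and $uw$ are changed to values in $(1,t_3]$, the height of this triple lies in $[\theta_j,\theta_{j+1})$.

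Let $P(u,w,z)$ be the assignment on $\{T,u,w,z\}$ with $uw=t_1$ and $wz=t_4$. Let $Q(u,w,z)$ be the graph consisting of the triangle $Tuw$ and the edge $wz$.

*Step 3. If $u\to w$ and $Q(u,w,z)$ is slow, then $P(u,w,z)$ has state $T\,|\,uwz$ at time $\theta_2$.*

Assign $uw=t_2$, $Tu=t_3$, $wz=t_4$, and tune $Tw$ to $\theta_1$. Then $u$ and $w$ are together just after $t_2$. At time $\theta_2$ there is more than one cluster, so by (M1) either the state is $T\,|\,uwz$ or $z$ is a singleton. In the first case $P(u,w,z)$ is a transformation, and we are done.

In the second case, (M3) and the tuning make the state $Tuw\,|\,z$. Lower $Tu$ to $t_1$, which preserves this state, and look at the earlier time $t_5$. Then $z$ is a singleton and $T$ is with $u$. By (M3) and the tuning, $w$ is not yet with them. So $w$ and $z$ are singletons with $wz<t_5$, contradicting (M2′).

*Step 4. We cannot have both $u\to w$ and $w\to u$.*

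Suppose we do, and take $y$ with $\{u,w\}\to y$. Assign $Tw=t_2$, $uw=t_3$, $wy=t_4$, and use $w\to u$ to tune $Tu$ to $\theta_3$. Then $T$ and $w$ are together just after $t_2$. By (M1) and Step 1, $y$ is a singleton at time $\theta_4$, so the state then is $Tuw\,|\,y$.

Lower $uw$ to $t_1$, preserving this state. At the earlier time $\theta_2$, the point $y$ is a singleton, $u$ is with $w$, and by the tuning $T$ is apart from them. Raising $Tu$ and $Tw$ to 2 shows that $P(u,w,y)$ has state $T\,|\,uw\,|\,y$ at time $\theta_2$. But $Q(u,w,y)$ omits $Ty$ and is therefore slow. This contradicts Step 3.

*Step 5. If $u\to w$ and $w\to z$, then $u\to z$.*

The three points are distinct by Step 4. Take $y$ with $\{u,w,z\}\to y$, and assign
$$Tw=t_1,\qquad wz=t_2,\qquad zy=\theta_1,\qquad Tu=uw=\theta_2.$$
Between times $\theta_1$ and $\theta_2$, the point $u$ is a singleton and $T$ is with $w$. If $y$ were a singleton then, so would $z$ be, by (M3) and Step 1 for $w\to z$. This would contradict (M2′). Hence $y$ is with $z$.

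At time $\theta_3$, Step 1 keeps $T$ apart from $y$, so (M1) and (M2′) make the state $Tuw\,|\,zy$. Lower $Tu$ and $uw$ to $t_1$, preserving this state. Before time $\theta_1$, the point $y$ is a singleton and $T$ is apart from $z$.

Deleting $y$ leaves an assignment of height at least $\theta_1$ whose values on $Q(u,w,z)$ are at most $t_2$. Since $\theta_1/t_2>1$, the graph $Q(u,w,z)$ is slow.

Now modify $P(u,w,z)$ by setting $Tu=Tw=\theta_3$. At time $\theta_2$ the vertex $T$ is alone, so by Consistency and Step 3 the state is $T\,|\,uwz$. It is the same at time $\theta_4$, because $Q(u,w,z)$ is slow.

Lower $uz$ to $t_1$. All values except $Tw$ are now at most $\theta_3$, while the height is at least $\theta_4$. Hence $\{u,w\}\to z$, and Step 1 gives $u\to z$.

By Steps 4 and 5, the arrows between single points form a strict partial order on the finite set $W$. Some point therefore has no outgoing arrow, contrary to our assumption. ∎

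*Proof of Theorem 4.1.* Start from a single point, and apply Lemma 4.2 with $A'=A$ until no points remain. This gives a layering $(L_0,\dots,L_k)$ of $S$ with height at most 1 and $k\ge(n-1)/3$.

Place the points of $L_i$ at distinct positions in $[ci,ci+\eta]$, where $0<\eta<c$ and $c+\eta<1$. The resulting metric is at most $c+\eta$ times the layered metric. Its height is thus below 1, and $f$ outputs $\{S\}$. Its diameter is at least $ck-\eta$, which exceeds $\beta$ when $c$ is close to 1. ∎

## 5 Relaxing Determinism

The bad inputs above are fitted to the function, which suggests choosing the function at random. A *randomized clustering function* is a probability distribution over functions, each of which satisfies Calibration, Consistency and Scale-Refinement on metrics. The input is fixed before the random choice is made.

**Theorem 5.1** *(a) For every metric, ordered-linkage with a uniformly random ordering has, with probability at least $1-2/n$, no cluster of diameter greater than $8\log_2 n$.*

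*(b) For every randomized clustering function, there is a metric on which some cluster has diameter at least $\frac1{10}\log_2n-1$ with probability $1-o(1)$ as $n\to\infty$.*

*Proof.* (a) We use the usual halving argument for random ranks. Order the points by independent uniform ranks in $[0,1]$, and follow the links from a fixed point. To find each link, scan the other points by distance, revealing ranks until a smaller one appears.

All previously revealed ranks are at least the current rank. So, given that the next link exists, the next rank is uniform below the current one. Let $Z$ be the rank reached after $j$ links, or 0 if there are fewer links. Then $\mathbf E Z\le2^{-j}$.

Take $j=\lceil4\log_2n\rceil$. By Markov's inequality, the probability that $Z\ge n^{-2}$ for some starting point is at most $n\cdot n^2\cdot2^{-j}\le1/n$. The probability that some rank is below $n^{-2}$ is also at most $1/n$. Outside these two events, every point is fewer than $j$ links from the root of its tree. The triangle inequality gives the bound.

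(b) Let $k=\lfloor\frac15\log_2n\rfloor$ and $m=\lfloor n/2^{k+2}\rfloor$, with $n$ large. Fix $m$ disjoint sets of $2^{k+2}$ points, and layer each one independently as follows. For $i<k$, let $L_i$ be a uniformly random half of its remaining points, and let $L_k$ consist of the last four. Use the layered metric within each set, and length $n$ for all other edges. Call this metric $d$.

Fix a deterministic $f$, and apply Lemma 4.2 to the function it induces on one of the sets. The layering $(L_0)$ is open. For $1\le i<k$, at least eight points remain when $L_i$ is chosen. Given that the layering so far is open, $L_i$ contains the set $A$ of the lemma with probability at least
$$\frac48\cdot\frac37\cdot\frac26=\frac1{14}.$$
So with probability at least $14^{-k}$, the layering $(L_0,\dots,L_{k-1})$ is open and the whole set has height at most 1. By (M4), the set is then a cluster of $f(d/2)$, of diameter $k/2$ in the metric $d/2$.

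The height of each set depends only on its own layering, so these events are independent. The probability that all fail is at most $\exp(-m\,14^{-k})$. This tends to 0, since $m\,14^{-k}\ge\frac18(32/28)^k$.

The bound holds for every $f$. Averaging over $f$ therefore gives one fixed $d$ for which $d/2$ has the required property. ∎

Two questions remain open for functions defined only on metrics. We have not determined the best constant in Theorem 4.1, which lies between $1/3$ and $1$. We also do not know whether large diameters are forced when Calibration is required only for partitions separated by a fixed factor.
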